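\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\agents}{\mathcal{N}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle_c}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{Prox}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{\LARGE\bf A Short Convergence Proof for Dual Consensus ADMM\\ via a Single Energy Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of agents can design constrained feedback controllers without a coordinator by solving a convex program that is coupled through an aggregate. Grontas, Fisher and D\"orfler proposed a dual consensus alternating direction method of multipliers (ADMM) for such programs. They proved that its dual iterates converge to a dual solution and that its primal iterates approach the set of primal solutions. Their theorem assumes proper closed convex costs, a primal-dual solution with no duality gap, a connected undirected graph, and a locally bounded choice of subproblem solutions. Their proof passes through several reformulations and then quotes the convergence theorem for Douglas--Rachford splitting. We prove the same theorem, under the same assumptions, directly from the update rules. Once each agent's copy of the coupling cost is treated as an extra neighbor, expanding one square gives an energy inequality, and one passage to the limit gives both conclusions. No convergence theorem or proximal calculus is used.
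\end{abstract}

\section{Introduction}
System level synthesis \cite{sls} turns the design of linear feedback controllers into convex optimization over closed-loop responses. When several devices must jointly match a desired response, the resulting program has local constraints and a cost that depends on the sum of their contributions. Grontas, Fisher and D\"orfler \cite{gfd} solve it using only communication between neighbors, by applying the consensus ADMM of \cite{mbg} to its dual. Earlier methods of this kind treat linear equality coupling \cite{chw} and conic coupling \cite{brgl}, with the guarantee that primal cluster points, if there are any, are optimal. Theorem~1 of \cite{gfd} allows any proper closed convex coupling cost. Under a local boundedness assumption on the subproblems, it also gives convergence to the primal solution set.

That theorem is restated in the tutorial \cite{tcn}, and the only proof of it known to us is the one in \cite{gfd}. This proof has five stages:
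\begin{enumerate}
\item Moreau's decomposition and a formula for the proximal operator of a composition \cite[Lemma B.1]{brgl} identify the updates with consensus ADMM on the dual.
\item Consensus ADMM is derived from two-block ADMM on an enlarged problem \cite[App.~A]{brgl}.
\item ADMM is identified with Douglas--Rachford splitting (DRS), see \cite{eb}.
\item The convergence theorem for DRS \cite[Cor.~28.3]{bc} gives convergence of the dual iterates.
\item A further argument recovers the primal solutions.
\end{enumerate}
The main difficulty lies in the result quoted at stage 4. Indeed, for one agent with an identity coupling matrix, the algorithm is DRS for two arbitrary proper closed convex functions.

Our contribution is a short proof of the full theorem that quotes none of these results. Stages 1--3 are replaced by a change of variables in the update rules. In the new variables, communication with a neighbor and evaluation of the coupling cost obey the same linear equation. Stage 4 is replaced by the expansion of one square. Stage 5 merges with the dual argument, because we bound the primal iterates before proving that the dual ones converge. A single cluster point then supplies both solutions.

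The ingredients have clear precedents. Edge averages and edge multipliers appear in the derivation of consensus ADMM \cite{mbg,brgl}. Our energy is the classical Lyapunov function of ADMM \cite[App.~A]{boyd}, and a version on edges is given a circuit interpretation in \cite{circuits}. The closest precedent for our inequality is Svaiter's inequality for DRS in Hilbert space \cite{sv11}, \cite[Lemma~3.1]{sv18}. Centering the energy at a cluster point is the standard Fej\'er argument \cite[Ch.~5]{bc}. What we add is the observation that these ideas can be applied to the implemented recursion itself, where they need no reformulation of the problem and also deliver the primal conclusion.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} recalls the algorithm and proves the theorem, with the whole proof contained in Section~\ref{sec:conv}. Section~\ref{sec:test} works through a small example, and Section~\ref{sec:concl} summarizes.

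\textit{Notation:} We write $\Gamma_n$ for the proper, closed, convex functions $\R^n\to\R\cup\{+\infty\}$. For $\varphi\in\Gamma_n$, the conjugate is $\varphi^*(v):=\sup_x\{v^Tx-\varphi(x)\}$. The inclusion $v\in\partial\varphi(x)$ means that $\varphi(x')\ge\varphi(x)+v^T(x'-x)$ for all $x'$, that is, $x$ attains the supremum defining $\varphi^*(v)$. For $\gamma>0$, $\prox_\varphi^\gamma(a)$ is the minimizer of $\varphi+\frac{\gamma}{2}\norm{\cdot-a}^2$. A sequence \emph{converges to a set} if it eventually stays in each open neighborhood of that set.

\section{Problem Formulation and Background}\label{sec:problem}
The agents $\agents=\{1,\dots,N\}$ are the nodes of a graph $\mathcal G$, in which agent $i$ has neighbors $\agents_i$ and degree $d_i$. Agent $i$ holds a variable $x_i\in\R^{n_i}$, a cost $f_i$ and a matrix $Q_i\in\R^{m\times n_i}$. With $\bx=(x_i)_{i\in\agents}$, the primal and dual problems are
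\begin{align}
\text{minimize}\quad P(\bx)&:=\sum\nolimits_i f_i(x_i)+g\Big(\sum\nolimits_i Q_ix_i\Big),\label{eq:primal}\\
\text{maximize}\quad h(y)&:=-\sum\nolimits_i f_i^*(-Q_i^Ty)-g^*(y).\label{eq:dual}
\end{align}
The first of the two assumptions of \cite{gfd} is as follows.

\begin{assumption}\label{as:1}
\
\begin{enumerate}
\item $g\in\Gamma_m$, and $f_i\in\Gamma_{n_i}$ for every $i$.
\item Problems \eqref{eq:primal} and \eqref{eq:dual} have solutions and equal optimal values.
\item $\mathcal G$ is undirected and connected.\hfill$\square$
\end{enumerate}
\end{assumption}

For any $\bx$ and $y$, put $w=\sum_iQ_ix_i$. Then
\begin{align*}
P(\bx)-h(y)={}&\sum\nolimits_i\big[f_i(x_i)+f_i^*(-Q_i^Ty)+y^TQ_ix_i\big]\\
&+\big[g(w)+g^*(y)-y^Tw\big].
\end{align*}
By the definition of the conjugate, each bracket is nonnegative, and all of them vanish exactly when
\begin{equation}\label{eq:kkt}
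-Q_i^Ty\in\partial f_i(x_i)\ \ (i\in\agents),\qquad y\in\partial g(w).
\end{equation}
Under Assumption~\ref{as:1}, therefore, \eqref{eq:kkt} holds if and only if $\bx$ solves \eqref{eq:primal} and $y$ solves \eqref{eq:dual}.

\section{Main Results}\label{sec:main}
We recall the algorithm, relate it to control design, and then prove that it converges.

\subsection{Dual Consensus ADMM}
Fix $\sigma,\rho>0$ and put $c_i:=\sigma+2\rho d_i$. Algorithm~2 of \cite{gfd} starts from $p_i^0=0$, arbitrary $y_i^0,z_i^0,s_i^0\in\R^m$ and radii $M_i>0$. For $k\ge0$, agent $i$ computes
\begin{subequations}\label{eq:alg}
\begin{align}
p_i^{k+1}&=p_i^k+\rho\sum\nolimits_{j\in\agents_i}(y_i^k-y_j^k),\label{eq:p}\\
s_i^{k+1}&=s_i^k+\sigma(y_i^k-z_i^k),\label{eq:s}\\
r_i^{k+1}&=\rho\sum_{j\in\agents_i}(y_i^k+y_j^k)+\sigma z_i^k-p_i^{k+1}-s_i^{k+1},\label{eq:r}\\
x_i^{k+1}&\in\argmin_{x_i}\Big\{f_i(x_i)+\tfrac{1}{2c_i}\norm{Q_ix_i+r_i^{k+1}}^2\Big\},\label{eq:x}\\
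y_i^{k+1}&=(Q_ix_i^{k+1}+r_i^{k+1})/c_i,\label{eq:y}\\
w_i^{k+1}&=\prox_g^{1/(N\sigma)}\big(N(s_i^{k+1}+\sigma y_i^{k+1})\big),\label{eq:w}\\
z_i^{k+1}&=y_i^{k+1}+s_i^{k+1}/\sigma-w_i^{k+1}/(N\sigma).\label{eq:z}
\end{align}
\end{subequations}
The minimizer in \eqref{eq:x} is selected by a \emph{doubling rule}. The agent doubles $M_i$ for as long as the box $\norm{x_i}_\infty\le M_i$ contains no minimizer, and then takes any minimizer in the box. The second assumption of \cite{gfd} concerns this step.

\begin{assumption}\label{as:2}
For every $i\in\agents$ and $\bar r\in\R^m$ there are $R>0$ and $B<\infty$ such that \eqref{eq:x} has a minimizer with $\norm{x_i}_\infty\le B$ whenever $\norm{r_i^{k+1}-\bar r}\le R$.\hfill$\square$
\end{assumption}

Taking $\bar r=r_i^{k+1}$ shows that each subproblem has a minimizer. Hence the doubling stops and the iterates are well defined.

\subsection{Distributed Optimal Control Design}
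This subsection is not used in the proof. In the control problem of \cite{gfd}, $g$ encodes the model matching error and the coupling constraints, and $f_i$ is the indicator function of a nonempty polyhedron $\mathcal X_i$. Assumption~\ref{as:2} then follows from Hoffman's bound \cite{hoffman}: the distance from a point to the solution set of a consistent system of linear inequalities is at most $\kappa$ times the norm of its violation, where $\kappa$ depends only on the coefficient matrix.

Indeed, the minimizers in \eqref{eq:x} form the set $\{x_i\in\mathcal X_i: Q_ix_i=\pi\}$, where $\pi$ is the projection of $-r_i^{k+1}$ onto the polyhedron $Q_i\mathcal X_i$. The distance from a fixed $x_i^\circ\in\mathcal X_i$ to this set is at most $\kappa\norm{Q_ix_i^\circ-\pi}\le\kappa\norm{Q_ix_i^\circ+r_i^{k+1}}$.

\subsection{Convergence Analysis}\label{sec:conv}
We need three textbook facts, each immediate from the definition of a subgradient.

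\begin{lemma}\label{lem:facts}
Let $\varphi\in\Gamma_n$.
\begin{enumerate}
\item If $v\in\partial\varphi(x)$ and $v'\in\partial\varphi(x')$, then $(v-v')^T(x-x')\ge0$.
\item The set $\{(x,v):v\in\partial\varphi(x)\}$ is closed.
\item If $\psi$ is differentiable and $x$ minimizes $\varphi+\psi$, then $-\nabla\psi(x)\in\partial\varphi(x)$.\hfill$\square$
\end{enumerate}
\end{lemma}
\begin{proof}
For 1), add the two subgradient inequalities. For 2), pass to the limit in the subgradient inequality, using lower semicontinuity. For 3), minimality and convexity give $\theta(\varphi(x')-\varphi(x))\ge\psi(x)-\psi(x+\theta(x'-x))$ for $0<\theta<1$. Divide by $\theta$ and let $\theta\to0$.
\end{proof}

We now change variables. Give each agent an extra neighbor, labeled $0$, which stands for its own copy of $g$. A \emph{link} is an ordered pair $(i,j)$ with $i\in\agents$ and $j\in\agents_i\cup\{0\}$, and $\sum_j$ runs over $\agents_i\cup\{0\}$. Assign the weights $c_{i0}:=\sigma$ and $c_{ij}:=2\rho$ for $j\in\agents_i$, so that $\sum_jc_{ij}=c_i$. For arrays with one vector of $\R^m$ per link, let
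\[
\ip{a}{b}:=\sum\nolimits_i\sum\nolimits_jc_{ij}\,a_{ij}^Tb_{ij},\qquad\norm{a}_c^2:=\ip{a}{a}.
\]
Call an array $u$ a \emph{flow} if $u_{ij}=-u_{ji}$ whenever $j\ne0$. For $k\ge0$, define an array $t^k$ and a flow $u^k$ by
\begin{align*}
t_{i0}^k&:=z_i^k,& u_{i0}^k&:=s_i^{k+1}/\sigma,\\
t_{ij}^k&:=\tfrac12(y_i^k+y_j^k),& u_{ij}^k&:=\tfrac12\sum\nolimits_{l=0}^k(y_i^l-y_j^l)\quad(j\neq0).
\end{align*}
On every link, define the residual $e_{ij}^k:=y_i^{k+1}-t_{ij}^k$.

Since $p_i^0=0$, we have $p_i^{k+1}=2\rho\sum_{j\in\agents_i}u_{ij}^k$. Thus \eqref{eq:r} reads
\begin{equation}\label{eq:rlink}
r_i^{k+1}=\sum\nolimits_jc_{ij}(t_{ij}^k-u_{ij}^k).
\end{equation}
For all $k\ge0$ and all links, the updates give
\begin{subequations}\label{eq:net}
\begin{align}
t_{ij}^{k+1}+u_{ij}^{k+1}&=y_i^{k+1}+u_{ij}^k,\label{eq:link}\\
Q_ix_i^{k+1}&=\sum\nolimits_jc_{ij}(u_{ij}^k+e_{ij}^k),\label{eq:bal}\\
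-Q_i^Ty_i^{k+1}&\in\partial f_i(x_i^{k+1}),\label{eq:df}\\
t_{i0}^{k+1}&\in\partial g(N\sigma u_{i0}^{k+1}).\label{eq:dg}
\end{align}
\end{subequations}
Equation \eqref{eq:link} is \eqref{eq:s} when $j=0$, and follows from the definitions when $j\ne0$. Equation \eqref{eq:bal} is \eqref{eq:y} combined with \eqref{eq:rlink}. Lemma~\ref{lem:facts}.3 applied to \eqref{eq:x} gives \eqref{eq:df}. Applied to \eqref{eq:w}, it gives $z_i^{k+1}\in\partial g(w_i^{k+1})$. This is \eqref{eq:dg}, because $w_i^{k+1}=Ns_i^{k+2}$ by \eqref{eq:z} and \eqref{eq:s}.

An \emph{equilibrium} is a triple $(\bx,y,u)$, with $y\in\R^m$ and $u$ a flow, that satisfies the stationary form of \eqref{eq:net}: for every $i$,
\begin{equation}\label{eq:equil}
\begin{gathered}
Q_ix_i=\sum\nolimits_jc_{ij}u_{ij},\\
-Q_i^Ty\in\partial f_i(x_i),\qquad y\in\partial g(N\sigma u_{i0}).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:equil}
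Under Assumption~\ref{as:1}, an equilibrium exists, and in every equilibrium $\bx$ solves \eqref{eq:primal} and $y$ solves \eqref{eq:dual}.\hfill$\square$
\end{lemma}
\begin{proof}
Take $(\bx,y)$ satisfying \eqref{eq:kkt}, with $w=\sum_iQ_ix_i$, and set $u_{i0}:=w/(N\sigma)$. The vectors $b_i:=Q_ix_i-w/N$ sum to zero. Send $b_i/(2\rho)$ along a path from each agent $i$ to agent~1, and add up these flows. The result has $2\rho\sum_{j\in\agents_i}u_{ij}=b_i$ for every $i$, so \eqref{eq:equil} holds.

Conversely, sum the equations in \eqref{eq:equil} over $i$. The terms with $j\ne0$ cancel, so $w=\sum_iQ_ix_i$ is the average of the $N$ points $N\sigma u_{i0}$. Each of these points minimizes the convex function $v\mapsto g(v)-y^Tv$. Hence so does $w$, and \eqref{eq:kkt} holds.
\end{proof}

We can now prove Theorem~1 of \cite{gfd}.

\begin{theorem}\label{thm}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and run \eqref{eq:alg} with the doubling rule. Then there is a maximizer $y^\star$ of \eqref{eq:dual} such that $y_i^k\to y^\star$ and $z_i^k\to y^\star$ for every $i\in\agents$. Moreover, $\bx^k$ converges to the set of minimizers of \eqref{eq:primal}.\hfill$\square$
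\end{theorem}
\begin{proof}
\emph{Step 1: the energy decreases.} Let $(\bx^\star,y^\star,u^\star)$ be any equilibrium. Define the arrays $\tilde y_{ij}^k:=y_i^k-y^\star$, $\tilde t_{ij}^k:=t_{ij}^k-y^\star$ and $\tilde u^k:=u^k-u^\star$, and the energy
\[
V^k:=\norm{\tilde t^k}_c^2+\norm{\tilde u^k}_c^2.
\]
Comparing \eqref{eq:net} with \eqref{eq:equil}, we find
\begin{align*}
\ip{\tilde t^{k+1}}{\tilde u^{k+1}}&=\sigma\sum_i(t_{i0}^{k+1}-y^\star)^T(u_{i0}^{k+1}-u_{i0}^\star)\ge0,\\
\ip{\tilde y^{k+1}}{\tilde u^k+e^k}&=\sum_i(y_i^{k+1}-y^\star)^TQ_i(x_i^{k+1}-x_i^\star)\le0.
\end{align*}
In the first line, the links $(i,j)$ and $(j,i)$ with $j\neq0$ cancel, because $\tilde t_{ij}=\tilde t_{ji}$ and $\tilde u$ is a flow. The equality in the second line comes from \eqref{eq:bal}. The two signs come from Lemma~\ref{lem:facts}.1, applied to $g$ and to $f_i$, respectively. Now use \eqref{eq:link} and $\tilde t^k=\tilde y^{k+1}-e^k$:
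\begin{align}
V^{k+1}&\le\norm{\tilde t^{k+1}+\tilde u^{k+1}}_c^2=\norm{\tilde y^{k+1}+\tilde u^k}_c^2\notag\\
&=V^k-\norm{e^k}_c^2+2\ip{\tilde y^{k+1}}{\tilde u^k+e^k}\notag\\
&\le V^k-\norm{e^k}_c^2.\label{eq:energy}
\end{align}
Since an equilibrium exists, $t^k$ and $u^k$ are bounded and $e^k\to0$.

\emph{Step 2: the primal iterates are bounded.} By \eqref{eq:rlink}, the vectors $r_i^{k+1}$ lie in a compact set. Cover it by finitely many of the open balls provided by Assumption~\ref{as:2}, and let $B$ be the largest of the associated bounds. The radius $M_i$ is doubled only while $M_i<B$, so it stays bounded. Hence $\bx^k$ is bounded.

\emph{Step 3: passage to the limit.} Let $\bx^\star$ be any cluster point of $\bx^k$; one exists by Step~2. Choose a subsequence along which $(\bx^{k+1},t^k,u^k)\to(\bx^\star,t^\star,u^\star)$. Since $e^k\to0$, along this subsequence $y_i^{k+1}\to t_{ij}^\star$ for every link $(i,j)$. Thus $t_{ij}^\star$ does not depend on $j$. Also $t_{ij}^\star=t_{ji}^\star$ for $j\ne0$, and $\mathcal G$ is connected, so all entries of $t^\star$ equal one vector $y^\star$.

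Take limits in \eqref{eq:bal}, in \eqref{eq:df}, and in \eqref{eq:dg} with $k$ in place of $k+1$. By Lemma~\ref{lem:facts}.2, $(\bx^\star,y^\star,u^\star)$ is an equilibrium. By Lemma~\ref{lem:equil}, $\bx^\star$ and $y^\star$ are optimal.

Apply Step~1 to this equilibrium. Its energy is nonincreasing and tends to zero along the subsequence, so $V^k\to0$. Therefore $z_i^k=t_{i0}^k\to y^\star$ and $y_i^{k+1}=z_i^k+e_{i0}^k\to y^\star$ along the whole sequence.

Finally, suppose that infinitely many $\bx^k$ lay outside an open neighborhood of the set of minimizers. Being bounded, they would have a cluster point outside that neighborhood. This is impossible, since every cluster point is a minimizer.
\end{proof}

\begin{remark}
The usual analyses of ADMM and DRS go on to split the residual into two parts, by a further monotonicity argument between consecutive iterates \cite[App.~A]{boyd}, \cite[Sec.~3]{sv18}. We do not need this, because Step~3 pairs $\bx^{k+1}$ with $(t^k,u^k)$, for which $e^k$ is the only error. Note also that $V^k\to0$ gives $u^k\to u^\star$. The convergence of $p_i^k$, $s_i^k$ and $r_i^k$, which \cite{gfd} needs before it can treat the primal iterates, is here a by-product.
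\end{remark}

\begin{remark}
The dual conclusion needs only Assumption~\ref{as:1} and the existence of the minimizers in \eqref{eq:x}. Let $\zeta_i(y):=f_i^*(-Q_i^Ty)$. This function is finite at a dual solution, so $\zeta_i\in\Gamma_m$. If $-Q_i^Ty\in\partial f_i(x_i)$, the inequality $\zeta_i(v)\ge-v^TQ_ix_i-f_i(x_i)$ is tight at $v=y$. Hence $q_i:=Q_ix_i$ satisfies $-q_i\in\partial\zeta_i(y)$.

In \eqref{eq:net} and \eqref{eq:equil}, use the variable $q_i$ and this inclusion in place of $x_i$ and the inclusion for $f_i$. An equilibrium still exists, Step~1 is unchanged, and $q_i^k$ is bounded by \eqref{eq:bal}. Step~3 then gives $y_i^k,z_i^k\to y^\star$ with $-q_i^\star\in\partial\zeta_i(y^\star)$. As in Lemma~\ref{lem:equil}, $y^\star\in\partial g(\sum_iq_i^\star)$, so $\sum_iq_i^\star\in\partial g^*(y^\star)$ by the same tightness argument. Adding the subgradient inequalities for the $\zeta_i$ and for $g^*$ shows that $y^\star$ maximizes $h$.
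\end{remark}

\section{Test Case}\label{sec:test}
The energy inequality can be checked by hand on two agents joined by an edge. Let all variables be scalar, let $Q_i=1$, and let $f_1$, $f_2$ and $g$ be the indicator function of $\{0\}$. Take $\sigma=1$ and $\rho=1/2$, so that all link weights equal one. The equilibria are the triples $(0,y^\star,0)$ with $y^\star\in\R$.

Start from $y^0=z^0=(1,-1)$ and $s^0=0$. Then $y^k=z^k=(\alpha^k,-\alpha^k)$, $s^k=0$ and $u_{12}^k=\beta^k$, where $\alpha^0=\beta^0=1$ and
\[
\alpha^{k+1}=\tfrac12(\alpha^k-\beta^k),\qquad\beta^{k+1}=\tfrac12(\alpha^k+\beta^k).
\]
It follows that $\norm{e^k}_c^2=2^{1-k}$ and $V^k=4(y^\star)^2+2^{2-k}$. So \eqref{eq:energy} holds with equality at every step and for every equilibrium. The energy tends to zero only for $y^\star=0$, which is why Step~3 selects its equilibrium from a cluster point.

\section{Conclusion}\label{sec:concl}
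We proved the convergence theorem of \cite{gfd}, under its original two assumptions, directly from the update rules. Treating the coupling cost as an extra neighbor reduces those rules to the four relations \eqref{eq:net}. Monotonicity of subgradients then gives the energy inequality, and a single cluster point gives both the dual and the primal conclusion.

\end{document}
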